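# Computational Limits of Multi-Task Learning with Shared Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples per task, and how many shared features, a polynomial-time algorithm needs to learn many linear predictors that lie in an unknown $r$-dimensional subspace. Let $A$ bound the norms of the predictors, let $\tilde p$ be the effective dimension of the data, and put $\kappa=A^2/\tilde p$. For fixed $\kappa$ and excess risk $\epsilon$, the answers are $\Theta(r\kappa/\epsilon^2)$ samples and $\Theta(r\kappa/\epsilon)$ features, with universal constants, unless $\mathsf{NP}=\mathsf{RP}$. With unlimited computation neither quantity depends on $\kappa$. Thus the price of replacing rank by the nuclear norm is paid by every efficient learner of linear predictors. A distributed subspace pursuit that broadcasts one vector per round attains both bounds.

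## 1 Introduction

Multi-task learning pools data from related tasks so that each of them can be learned from fewer examples (Caruana, 1997). In its basic model the tasks share a low-dimensional linear representation, so the matrix of predictors has low rank (Ando and Zhang, 2005; Argyriou et al., 2008).

Wang, Kolar and Srebro (2016) studied this model with one task on each of $m$ machines. Since rank-constrained minimization is non-convex, they took nuclear norm regularization as their benchmark. Up to logarithms, it needs

$$n=\frac{A^2}{\epsilon^2}\Big(\frac rm+\frac r{\tilde p}\Big)$$

samples per task (Maurer and Pontil, 2013). They then proposed two greedy methods, `DGSP` and `DNSP`, which add one shared feature in each round of communication. They bounded the rounds of the first. The rounds of the second, and the sample complexity of both, were left open.

The term $r/m$ vanishes as tasks are added, but the other term does not. It equals $r\kappa/\epsilon^2$, where $\kappa=A^2/\tilde p$ plays the role of a condition number. Exact rank-constrained minimization needs only about $r/\epsilon^2$ samples and uses only $r$ features. This raises the question of whether the benchmark is the right one. A better relaxation, a non-convex heuristic, or the Newton directions of `DNSP` might remove the factor $\kappa$.

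In this paper we show that no polynomial-time method removes it, however many (polynomially many) tasks are available. The lower bounds allow the learner to see all the data and to return linear predictors of any norm. We also give a subspace pursuit that meets them.

| Approach | Samples per task | Shared features | Polynomial time |
|---|---|---|---|
| `Local` | $A^2/\epsilon^2$ | – | yes |
| `Centralize` (nuclear norm) | $r\kappa/\epsilon^2$, up to logarithms | – | yes |
| `DGSP` | – | $mA^2/\epsilon$ | yes |
| Rank-$r$ minimization | $r\log(1/\epsilon)/\epsilon^2$ | $r$ | no |
| `DLSP` (Theorem 3.2) | $r\kappa/\epsilon^2$ | $r\kappa/\epsilon$ | yes |
| Lower bound (Theorem 4.1) | $r\kappa/\epsilon^2$ | $r\kappa/\epsilon$ | every such learner |

*Table 1: Resources needed when there are many tasks, omitting constants. For pursuit methods, the number of features is also the number of rounds.*

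**Contribution.**

- Unless $\mathsf{NP}=\mathsf{RP}$, we prove that every efficient learner needs $\Omega(r\kappa/\epsilon^2)$ samples per task. Whatever its sample size, it also needs $\Omega(r\kappa/\epsilon)$ shared features. This holds for every constant $\kappa\ge1$, and already for $r=1$.
- We extend both bounds to growing $\kappa$, losing a factor $\log^2(\kappa/\epsilon)$. Under Gap-ETH this covers all $\kappa/\epsilon=p^{o(1)}$, and gives a polynomial gap against any fixed polynomial running time.
- We give a distributed algorithm that attains both bounds at once. A variant needs only $O(A\sqrt{r/\epsilon})$ rounds, with no assumption on the spread of the data.

**Statistical and Computational Limits.** Counting sign patterns controls the rank-constrained estimator for arbitrary distributions (Srebro et al., 2004; Aliakbarpour et al., 2024), but gives no efficient algorithm. Efficient estimators with sharp rates are known for well-conditioned designs (Ding et al., 2026; Cai et al., 2026). Bairaktari et al. (2023) prove a cryptographic separation for multi-task learning with shared coordinates. Agterberg (2026) gives low-degree evidence of a gap in estimating a common subspace of noisy matrices. Blanc et al. (2025) derive tradeoffs between time and samples from NP-hardness, for classes built for that purpose.

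Rank inflation is known to be hard to avoid in matrix completion (Hardt et al., 2014; Chawin and Haviv, 2025). The rank used by greedy methods is analyzed by Shalev-Shwartz et al. (2011) and Axiotis and Sviridenko (2021). To our knowledge, no earlier lower bound matches the nuclear norm rate against all efficient learners.

Our reductions pass through agnostic learning of one halfspace, whose hardness is well studied (Guruswami and Raghavendra, 2009; Feldman et al., 2012; Diakonikolas et al., 2019). We need an additional property: if the good halfspace errs with probability $\eta$, its predictions must have second moment about $1/\eta$, the least that allows hardness.

## 2 Setting, Formulation and Baselines

Task $j\in[m]$ has a distribution $\mathcal D_j$ on $\mathbb R^p\times\{\pm1\}$, from which machine $j$ holds $n$ independent samples $(x_{ji},y_{ji})$. For a matrix $W$ with columns $w_j$, let

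$$\mathcal L(W)=\frac1m\sum_{j=1}^m\mathbb E_{\mathcal D_j}\,\phi(y\langle w_j,x\rangle).$$

We write $\mathcal L_{nj}$ for the empirical loss of task $j$, and $\mathcal L_n$ for the average of these. For concreteness we use the smoothed hinge

$$\phi(a)=1-a\quad(a\le0),\qquad \phi(a)=(1-a/2)_+^2\quad(a\ge0).$$

It is convex, $1$-Lipschitz and $H$-smooth with $H=1/2$. We compete with a reference $W^*$ under the assumptions of Wang et al. (2016).

**Assumption 2.1.** All examples satisfy $\|x\|\le1$. The reference satisfies $\max_j\|w_j^*\|\le A$ and $\operatorname{rank}(W^*)\le r$.

**Assumption 2.2.** $\big\|\frac1m\sum_j\mathbb E_{\mathcal D_j}xx^T\big\|_2\le1/\tilde p$.

Let $\bar{\mathcal L}\le\mathcal L$ be the risk under the bounded loss $\min(\phi,1)$, which still dominates the classification error. Our main upper bound is proved for $\mathcal L$ and our lower bounds for $\bar{\mathcal L}$, so both hold for either risk.

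**Definition 2.3.** Fix $p,r,\kappa,\epsilon,n$ and $m\ge p\ln p$. A *learner* receives the samples and the numbers $A^2,\tilde p$, and returns any $\hat W\in\mathbb R^{p\times m}$. It may be randomized. It is *accurate* if

$$\mathbb E\,\bar{\mathcal L}(\hat W)\le\mathcal L(W^*)+\epsilon$$

whenever Assumptions 2.1 and 2.2 hold with $\tilde p\le p$ and $A^2/\tilde p\le\kappa$. It *uses $k$ features* if its output always has rank at most $k$.

In asymptotic statements, the parameters are functions of $p$, and the learner's properties are required for all large $p$. A bound on its running time also bounds $m$, $n$ and the time to compute the parameters.

The baseline with unlimited computation comes from the following standard bound, proved in Appendix A.

**Proposition 2.4.** Let $\psi$ be $\min(\phi,1)$ or the indicator of $(-\infty,0]$. Let $x_1,\dots,x_s\in\mathbb R^p$ be independent, with $x_a$ attached to a fixed task $j(a)$. If $v=k(m+p)\le s$, then

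$$\mathbb E\sup_{\operatorname{rank}(W)\le k}\frac1s\sum_{a=1}^s\Big(\mathbb E\,\psi(\langle w_{j(a)},x_a\rangle)-\psi(\langle w_{j(a)},x_a\rangle)\Big)\le\sqrt{\frac{8v}{s}\ln\frac{16es}{v}}.$$

Take $s=mn$ and $k=r$. Minimizing the bounded empirical loss over matrices of rank $r$ is then accurate with $n=O(r\log(1/\epsilon)/\epsilon^2)$, for every $\kappa$.

## 3 Greedy Representation Learning

### 3.1 Distributed $\ell_1$ Subspace Pursuit

`DGSP` adds the direction that maximizes the sum of squared correlations with the local gradients $g_j$. We use absolute correlations instead. Define

$$\operatorname{cor}(u)=\frac1m\sum_j|\langle g_j,u\rangle|,\qquad R=2A\sqrt r.$$

The direction is found by the semidefinite relaxation for $\ell_1$ principal components (Nesterov, 1998; McCoy and Tropp, 2011).

**Proposition 3.1.** From $g_1,\dots,g_m$ one can compute in polynomial time a vector $u$ with $\|u\|\le1$ such that every $W^*$ satisfying Assumption 2.1 has

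$$-\frac1m\sum_j\langle g_j,w_j^*\rangle\le R\operatorname{cor}(u).$$

> **Algorithm 1: `DLSP`, Distributed $\ell_1$ Subspace Pursuit.**
>
> Set $W^{(0)}=0$. For $t=1,2,\dots$:
>
> 1. **Workers:** worker $j$ sends $g_j=\nabla\mathcal L_{nj}(w_j^{(t-1)})$.
> 2. **Master:** computes $u_t$ by Proposition 3.1 and broadcasts it.
> 3. **Workers:** worker $j$ lets $w_j^{(t)}$ minimize $\mathcal L_{nj}$ over
> $$\mathcal Z_t=\Big\{\sum_{s\le t}v_su_s:\ |v_s|\le\frac{2sR}{t(t+1)}\Big\}.$$

The box in the last step keeps the predictors in a class of small Rademacher complexity.

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for any convex, $1$-Lipschitz and $H$-smooth loss and every $t\ge1$,

$$\mathbb E\,\mathcal L(W^{(t)})-\mathcal L(W^*)\le4A\sqrt r\Big(\frac1{\sqrt{\tilde pn}}+\frac2{\sqrt{mn}}\Big)+\frac{32rHA^2}{t+2}\Big(\frac2{\tilde p}+\frac{\ln p}{mn}\Big).$$

The proofs are in Appendix B. In the setting of Definition 2.3 the right side is at most $12\sqrt{r\kappa/n}+48r\kappa/t$. Hence `DLSP` is accurate with

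$$n=\lceil576\,r\kappa/\epsilon^2\rceil,\qquad t=\lceil96\,r\kappa/\epsilon\rceil.\tag{1}$$

### 3.2 Unconstrained Refitting

If the workers refit over the whole span, as in `DGSP`, the features can be taken orthonormal. Their variances then sum to at most one, which gives a faster rate without Assumption 2.2. Orthogonality is used in a related way by Siegel and Xu (2022).

**Theorem 3.3.** Modify `DLSP` by orthonormalizing each $u_t$ against its predecessors and replacing $\mathcal Z_t$ by $\operatorname{span}(u_1,\dots,u_t)$. Under Assumption 2.1 alone,

$$\mathcal L_n(W^{(t)})-\mathcal L_n(W^*)\le\frac{8rHA^2}{t^2}.$$

The proof is in Appendix C. For $m\ge p$, $A\ge1$ and fixed $\epsilon$, Proposition 2.4 with $k=t$ shows that $O(A\sqrt r)$ samples per task suffice under the bounded loss. `Local` needs order $A^2$.

## 4 Lower Bounds for Efficient Learning

Our main result is that neither quantity in (1) can be improved by more than a constant factor.

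**Theorem 4.1.** There is a universal $c>0$ with the following property. Fix rational constants $\kappa\ge1$ and $0<\epsilon\le c$, and let $1\le r\le\sqrt p$. Unless $\mathsf{NP}=\mathsf{RP}$, no accurate learner running in time $\operatorname{poly}(p)$

1. has $n\le c\,r\kappa/\epsilon^2$, or
2. uses at most $c\,r\kappa/\epsilon$ features.

After $t$ rounds, `DGSP`, `DNSP` and distributed Frank–Wolfe hold a matrix of rank at most $t$. The same is true of any protocol whose predictors are combinations of $t$ broadcast vectors. So `DLSP` has the optimal order of rounds among efficient protocols of this kind, whatever the workers upload. In particular, second-order information gives no worst-case improvement.

To let $\kappa$ grow we use stronger hypotheses. In *$\beta$-Gap-3SAT* we are given a 3-CNF with $N$ clauses. We must decide whether it is satisfiable or every assignment violates at least $\beta N$ clauses. This is NP-hard for some $\beta>0$ (Arora et al., 1998). *Gap-ETH* states that, for some $\beta,\delta_0>0$, no randomized algorithm solves it in time $O(2^{\delta_0N})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

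**Theorem 4.2.** There is a universal $c>0$ with the following property. Let $\kappa\ge1$, $\epsilon\le c$ and $1\le r\le\sqrt p$ depend on $p$, and put $Q=\kappa/\epsilon$. Consider accurate learners that

$$\text{have }n\le\frac{c\,r\kappa}{\epsilon^2\ln^2Q}\qquad\text{or use at most }\frac{c\,r\kappa}{\epsilon\ln^2Q}\text{ features}.$$

1. Under Gap-ETH, for every $C$ there is $\gamma>0$ such that no such learner runs in time $p^C$ when $Q\le p^\gamma$.
2. Unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms, no such learner runs in polynomial time when $Q\le2^{(\log p)^{1-\nu}}$ for a fixed $\nu\in(0,1)$.

Both theorems follow from the three propositions below, as shown in Appendix G.

### 4.1 From One Task to Many

We start from a single-task problem in which a good predictor fits almost every example exactly, while making rare large errors.

**Definition 4.3.** An *$(\eta,B)$-test* for an instance of a decision problem is a random vector $z\in\mathbb R^d$ and a number $\lambda>0$ with

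$$\mathbb Ezz^T\preceq\lambda I,\qquad\|z\|^2\le\lambda d^2,$$

that satisfy the following, where $\operatorname{err}(w)=\Pr(\langle w,z\rangle\le0)$.

- On a YES instance, some $w^\circ$ has $\lambda\|w^\circ\|^2\le B$ and $\Pr(\langle w^\circ,z\rangle\ne1)\le\eta$.
- On a NO instance, every $w$ has $\operatorname{err}(w)\ge1/13$.

We require that $\lambda$ can be computed, and $z$ sampled, in time polynomial in $d$ and the instance size. Appending zero coordinates preserves the definition.

We give each task $r$ private pools of about $1/(100\eta)$ copies of $z$, in orthogonal blocks. The reference applies $w^\circ$ to each pool that contains no error and predicts zero on the others. This costs rank $r$. A learner that sees only a small part of each pool cannot adapt to the pools, and neither can a learner with few features. It must therefore find a predictor with small $\operatorname{err}$. Showing a learner a small part of a finite sample is a device used by Daniely et al. (2014).

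**Proposition 4.4.** There is a universal $c_0>0$ with the following property. Take an $(\eta,B)$-test with $d\ge100$ and $\eta\le1/100$. Let $p=d^8$, $r\le\sqrt p$, $1/d\le\epsilon\le1/100$ and $\kappa\ge800\epsilon B$. Suppose an accurate learner has $n\le c_0r/(\eta\epsilon)$ or uses at most $c_0r/\eta$ features. Then one call to it, and $\operatorname{poly}(p,m,n,1/\eta)$ further steps and draws of $z$, produce a bit whose mean is at most $1/25$ on YES instances and at least $1/13$ on NO instances.

The proof is in Appendix D.

### 4.2 Tests with Small Second Moment

Proposition 4.4 yields a lower bound of order $r\kappa/(\epsilon^2\eta B)$ on $n$, so the product $\eta B$ must be small. It cannot tend to zero for a hard problem. By Cauchy–Schwarz the hinge loss of $w^\circ$ is at most $\eta+\sqrt{\eta B}$, and convex minimization would then decide the instance. Our first test has $\eta B=1$.

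**Proposition 4.5.** For every integer $q\ge2$, some NP-hard promise problem has $(1/q,q)$-tests of polynomial dimension.

The proof, in Appendix E, combines a skewed mean-zero noise with the folding and decoding method of Guruswami et al. (2012) and Briët et al. (2015).

The dimension of that test grows quickly with $q$. Our second test loses two logarithms but is much smaller, and uses only Gap-3SAT.

**Proposition 4.6.** Let $q\ge2$ be an integer and $h=1+\lceil(16/\beta)\ln(64q)\rceil$. Instances of $\beta$-Gap-3SAT with $N\ge h$ clauses have $(\eta,B)$-tests with

$$\eta=\frac{h+1}q,\qquad B=1025\,q(h+1),\qquad d=\sum_{j\le h}\binom Nj8^j.$$

Here a predictor is a solution of the Sherali–Adams equations without the nonnegativity constraints. We show that on a NO instance every such solution keeps branching as random clauses are revealed, until it has $q$ entries of magnitude at least $1/(16q)$. Linear encodings of this kind go back to Arora et al. (1997), and the count of dimensions is that of birthday repetition (Aaronson et al., 2014). The proof is in Appendix F.

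## 5 Conclusion

For multi-task learning with many tasks, the sample complexity of the nuclear norm is the best possible in polynomial time. A greedy distributed method attains it with the fewest shared features possible, up to constants. The lower bounds concern worst-case distributions and linear output predictors. It remains open whether they hold for nonlinear outputs, and whether they hold against all polynomial running times when $\kappa$ is a fixed power of $p$.

# Appendix

## A Proof of Proposition 2.4

Both choices of $\psi$ are averages of threshold functions $\mathbf 1[\,\cdot\le\theta]$, so it suffices to treat one threshold. Write $W=UV^T$ with $U\in\mathbb R^{p\times k}$ and $V\in\mathbb R^{m\times k}$. The $s$ quantities $\langle w_{j(a)},x_a\rangle-\theta$ are quadratic polynomials in $v$ variables.

By Warren's theorem (1968), in the form that allows zero signs, $s\ge v$ polynomials of degree $D$ in $v$ variables have at most $(8eDs/v)^v$ sign patterns. So there are at most $\Pi=(16es/v)^v$ patterns here. Symmetrization and the maximal inequality for a finite class bound the expectation by $2\sqrt{2\ln\Pi/s}$. ∎

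## B Proofs of Proposition 3.1 and Theorem 3.2

**Proof of Proposition 3.1.** Consider the concave maximization

$$\Gamma=\max_{\Omega\succeq0,\ \operatorname{tr}\Omega\le1}\ \frac1m\sum_j\sqrt{g_j^T\Omega g_j}.$$

If $P^*$ projects onto the columns of $W^*$, then $P^*/r$ is feasible. Hence

$$-\frac1m\sum_j\langle g_j,w_j^*\rangle\le\frac Am\sum_j\|P^*g_j\|\le A\sqrt r\,\Gamma.$$

Compute a feasible $\Omega$ of value at least $0.9\Gamma$, with eigenpairs $(\mu_i,f_i)$. Put $u=\sum_i\xi_i\sqrt{\mu_i}f_i$, where the $\xi_i$ are four-wise independent signs. Then $\|u\|\le1$.

The variable $Y=\langle g_j,u\rangle$ has $\mathbb EY^2=g_j^T\Omega g_j$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{\mathbb EY^2/3}$. So $\mathbb E\operatorname{cor}(u)\ge0.9\Gamma/\sqrt3\ge\Gamma/2$. The signs have a sample space of polynomial size, and we take its best point. ∎

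**Proof of Theorem 3.2.** Let $\hat\Sigma_j=\frac1n\sum_ix_{ji}x_{ji}^T$, $\hat\Sigma=\frac1m\sum_j\hat\Sigma_j$ and $\hat\lambda=\|\hat\Sigma\|_2$. Smoothness gives

$$\mathcal L_{nj}(w+f)\le\mathcal L_{nj}(w)+\langle\nabla\mathcal L_{nj}(w),f\rangle+\tfrac H2f^T\hat\Sigma_jf.\tag{2}$$

Since $\sum_{s\le t}2s/(t(t+1))=1$, all iterates lie in

$$\mathcal W=\operatorname{conv}\{Rua^T:\ \|u\|\le1,\ a\in[-1,1]^m\}.$$

The seminorm $(\frac1m\sum_jw_j^T\hat\Sigma_jw_j)^{1/2}$ is at most $R\hat\lambda^{1/2}$ on each generator, and therefore on $\mathcal W$.

*Optimization error.* We follow the Frank–Wolfe argument (Jaggi, 2013). Put $\Delta_t=\mathcal L_n(W^{(t)})-\mathcal L_n(W^*)$ and $\theta=2/(t+2)$. With $g_j$ the gradients at $W^{(t)}$, let $s_j=-R\operatorname{sign}(\langle g_j,u_{t+1}\rangle)u_{t+1}$. Then $(1-\theta)w_j^{(t)}+\theta s_j\in\mathcal Z_{t+1}$. By Proposition 3.1 and convexity,

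$$\frac1m\sum_j\langle g_j,s_j-w_j^{(t)}\rangle\le\frac1m\sum_j\langle g_j,w_j^*-w_j^{(t)}\rangle\le-\Delta_t.$$

So (2) gives $\Delta_{t+1}\le(1-\theta)\Delta_t+2H\theta^2R^2\hat\lambda$. By induction, $\Delta_t\le8HR^2\hat\lambda/(t+2)$ for $t\ge1$.

For independent positive semidefinite $p\times p$ matrices $X_a$ of norm at most $L$, the matrix Chernoff bound states that $\mathbb E\|\sum X_a\|_2\le(e-1)\|\sum\mathbb EX_a\|_2+L\ln p$ (Tropp, 2015, Theorem 5.1.1). Thus $\mathbb E\hat\lambda\le2/\tilde p+(\ln p)/(mn)$.

*Estimation error.* This step is close to Maurer et al. (2016). Let $b_j=\frac1n\sum_i\xi_{ji}x_{ji}$ with independent signs $\xi_{ji}$. Symmetrization and contraction give

$$\mathbb E\sup_{\mathcal W}(\mathcal L-\mathcal L_n)\le2R\ \mathbb E\sup_{\|u\|\le1}\frac1m\sum_j|\langle u,b_j\rangle|.$$

For fixed $u$, Jensen's inequality and Assumption 2.2 give $\frac1m\sum_j\mathbb E|\langle u,b_j\rangle|\le1/\sqrt{\tilde pn}$. A second symmetrization and contraction, now over $j$, bounds the expected supremum of the deviation from this mean by

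$$\frac2m\,\mathbb E\Big\|\sum_j\xi_j'b_j\Big\|\le\frac2{\sqrt{mn}}.$$

Add the two errors, and use $\mathbb E\mathcal L_n(W^*)=\mathcal L(W^*)$ and $R=2A\sqrt r$. ∎

## C Proof of Theorem 3.3

The refitting minima exist because the loss is convex, piecewise quadratic and nonnegative. The gaps $\Delta_s$ do not increase, so we may assume $\Delta_t>0$.

In round $s$, every $g_j$ is orthogonal to $u_1,\dots,u_{s-1}$, by optimality of the previous refit. Orthonormalizing $u_s$ therefore does not decrease $\operatorname{cor}(u_s)$. Convexity and Proposition 3.1 give $\operatorname{cor}(u_s)\ge\Delta_{s-1}/R>0$.

Let $c_s=u_s^T\hat\Sigma u_s$. It is positive because the gradients lie in the span of the data. Each worker may move by $-\theta\operatorname{sign}(\langle g_j,u_s\rangle)u_s$, with $\theta=\operatorname{cor}(u_s)/(Hc_s)$. By (2),

$$\Delta_s\le\Delta_{s-1}-\frac{\Delta_{s-1}^2}{2HR^2c_s},\qquad\text{so}\qquad\frac1{\Delta_s}\ge\frac1{\Delta_{s-1}}+\frac1{2HR^2c_s}.$$

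Orthonormality gives $\sum_sc_s\le\operatorname{tr}\hat\Sigma\le1$, and hence $\sum_{s\le t}1/c_s\ge t^2$. Thus $\Delta_t\le2HR^2/t^2$. ∎

## D Proof of Proposition 4.4

*Construction.* Put $\alpha=100\epsilon$ and $M=\lfloor1/(100\eta)\rfloor\ge1/(200\eta)$. Choose a rational $D>0$ with $\lambda d^2\le D^2\le4\lambda d^2$. Reserve $r$ disjoint blocks of $d$ coordinates in $\mathbb R^p$. Write $e_l\otimes z$ for $z$ placed in block $l$, and $w_{jl}$ for block $l$ of $w_j$.

Draw independent copies $z_{jli}$ of $z$, for $j\in[m]$, $l\in[r]$ and $i\in[M]$. The $M$ vectors with given $(j,l)$ form a *pool*. Under $\mathcal D_j$, the label $y$ is a uniform sign. With probability $1-\alpha$ we set $x=0$. Otherwise we choose $(l,i)$ uniformly and set $x=y\,(e_l\otimes z_{jli})/D$. Then $\|x\|\le1$.

Run the learner on $n$ samples from each $\mathcal D_j$, with

$$A^2=\frac{4rD^2B}\lambda,\qquad\tilde p=\frac{rD^2}{2\alpha\lambda}.$$

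These satisfy $A^2/\tilde p=800\epsilon B\le\kappa$ and $\tilde p\le2rd^2/\alpha\le p$. If the learner exceeds its time or rank bound, replace its output by zero.

Finally choose $(j,l)$ uniformly, draw a fresh $z$, and output $\mathbf 1[\langle\hat w_{jl},z\rangle\le0]$. The mean of this bit is $\mathbb E\operatorname{Err}(\hat W)$, where

$$\operatorname{Err}(W)=\frac1{mr}\sum_{j,l}\operatorname{err}(w_{jl}).$$

On a NO instance it is at least $1/13$. From now on the instance is a YES instance.

*Assumption 2.2.* The average second moment of the tasks is block diagonal. Its blocks are $\frac\alpha{rD^2}S_l$, where $S_l=\frac1{mM}\sum_{j,i}z_{jli}z_{jli}^T$. We have

$$\mathbb E\|S_l-\mathbb Ezz^T\|_F^2\le\frac{\mathbb E\|z\|^4}{mM}\le\frac{\lambda d^2\cdot\lambda d}m.$$

By Markov's inequality and a union bound, all $\|S_l\|_2$ are at most $2\lambda$, except with probability $rd^3/m\le1/d\le1/100$. Outside that event, Assumption 2.2 holds.

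*The reference.* Call a pool *clean* if all its vectors satisfy $\langle w^\circ,z_{jli}\rangle=1$. Let $F$ be the fraction of pools that are not clean, so $\mathbb EF\le M\eta\le1/100$. Put $w^*_{jl}=2Dw^\circ$ on clean pools and $w^*_{jl}=0$ on the others.

The columns of $W^*$ lie in the span of the $r$ vectors $e_l\otimes w^\circ$ and have norm at most $A$. Since $\phi(2)=0$ and $\phi(0)=1$, we have $\mathcal L(W^*)=1-\alpha+\alpha F$.

*Error on the pools.* Let $\widehat{\operatorname{Err}}(W)$ be the fraction of triples $(j,l,i)$ with $\langle w_{jl},z_{jli}\rangle\le0$. Every $W$ satisfies $\bar{\mathcal L}(W)\ge1-\alpha+\alpha\widehat{\operatorname{Err}}(W)$. Apply accuracy conditionally on the pools when Assumption 2.2 holds, and use $\widehat{\operatorname{Err}}\le1$ otherwise. This gives

$$\mathbb E\,\widehat{\operatorname{Err}}(\hat W)\le\mathbb EF+\frac\epsilon\alpha+\frac1{100}\le\frac3{100}.$$

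It remains to show that $\mathbb E[\operatorname{Err}(\hat W)-\widehat{\operatorname{Err}}(\hat W)]\le1/100$.

*Few samples.* Fix $(j,l,i)$, and let $G$ be the event that this index is never drawn for the learner. Then

$$\Pr(G^c)\le\frac{n\alpha}{rM}\le2\cdot10^4c_0.$$

Conditionally on $G$, the vector $z_{jli}$ has the law of $z$ and is independent of $\hat W$. Hence

$$\Pr(\langle\hat w_{jl},z_{jli}\rangle\le0)\ge\mathbb E[\mathbf 1_G\operatorname{err}(\hat w_{jl})]\ge\mathbb E\operatorname{err}(\hat w_{jl})-\Pr(G^c).$$

Average over $(j,l,i)$ and take $c_0$ small.

*Few features.* Apply Proposition 2.4 to the $s=mrM$ independent vectors $e_l\otimes z_{jli}$, with $k\le c_0r/\eta$. Since $p\le m$, we have $v/s\le2k/(rM)\le400c_0$. The resulting bound is at most $1/100$ for a small universal $c_0$. ∎

## E Proof of Proposition 4.5

A Label Cover instance consists of a regular graph on $N$ vertices and, for each edge $e$ and endpoint $v$, a map $\pi_{ev}:[L]\to[L']$. A labeling $\sigma$ satisfies $e=(v,v')$ if $\pi_{ev}(\sigma(v))=\pi_{ev'}(\sigma(v'))$. We use the following result of Guruswami et al. (2012), as stated by Briët et al. (2015, Theorem 2.1).

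**Theorem E.1 (Smooth Label Cover).** For all $\delta_1,\delta_2>0$ there are constants $L,L'$, and a constant $b$ depending only on $\delta_1$, such that the following problem is NP-hard. Decide whether some labeling satisfies all edges, or every labeling satisfies less than a $\delta_1$ fraction, given that:

- every fiber $\pi_{ev}^{-1}(a)$ has at most $b$ elements;
- for each vertex $v$ and labels $i\ne i'$, at most a $\delta_2$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.

Put $\tau=1/(10\sqrt q)$. Choose $\delta_1=\tau^4/64$, and then $\delta_2=\tau^4/(1024b^4)$.

*Construction.* Let $d=NL$. We may assume $d\ge q$, since small instances can be replaced by disjoint copies of themselves. Let $P$ be the orthogonal projection onto the space of $u=(u_v)_v\in\mathbb R^d$ satisfying

$$\sum_{i\in\pi_{ev}^{-1}(a)}u_{v,i}=\sum_{i\in\pi_{ev'}^{-1}(a)}u_{v',i}\qquad\text{for all }e=(v,v'),\ a\in[L'].\tag{3}$$

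Let $\zeta\in\mathbb R^L$ have independent coordinates, each equal to $1$ with probability $1-1/q$ and to $1-q$ otherwise. Then

$$\mathbb E\zeta_i=0,\qquad\mathbb E\zeta_i^2=q-1,\qquad\mathbb E|\zeta_i|^3\le(q-1)^2.$$

Choose a vertex $v$ uniformly and set $z=P(e_v\otimes\zeta)$. With $\lambda=q/N$, we have $\mathbb Ezz^T\preceq\lambda I$ and $\|z\|^2\le q^2L\le\lambda d^2$.

*YES instances.* If $\sigma$ satisfies all edges, the vector with blocks $w_v^\circ=e_{\sigma(v)}$ satisfies (3). It has $\lambda\|w^\circ\|^2=q$. Also $\langle w^\circ,z\rangle=\zeta_{\sigma(v)}$, which differs from $1$ with probability $1/q$.

*NO instances.* Fix $w$ and put $u=Pw$, so that $\langle w,z\rangle=\langle u_v,\zeta\rangle$. Call $v$ *peaked* if $\|u_v\|_\infty>\tau\|u_v\|$. If $v$ is not peaked and $u_v\ne0$, the Berry–Esseen theorem gives

$$\Pr(\langle u_v,\zeta\rangle\le0)\ge\frac12-\frac{(q-1)^2\sum_i|u_{v,i}|^3}{(q-1)^{3/2}\|u_v\|^3}\ge\frac12-\tau\sqrt q=0.4.$$

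If $u_v=0$, this probability is $1$. We show that fewer than $3/4$ of the vertices are peaked, which gives $\operatorname{err}(w)\ge0.1>1/13$.

Suppose otherwise. By regularity, at least half of the edges join two peaked vertices. For each peaked $v$ define

$$I_v=\Big\{i:|u_{v,i}|\ge\frac\tau2\|u_v\|\Big\},\qquad I_v^+=\Big\{i:|u_{v,i}|\ge\frac\tau{4b}\|u_v\|\Big\}.$$

Then $1\le|I_v|\le4/\tau^2$ and $|I_v^+|\le16b^2/\tau^2$. The map $\pi_{ev}$ fails to be injective on $I_v^+$ for at most a fraction $\delta_2|I_v^+|^2/2\le1/8$ of the edges at $v$. So at least $1/4$ of all edges are *good*: both endpoints are peaked, and both maps are injective on the respective sets $I^+$.

Take a good edge $e=(v,v')$, ordered so that $\|u_v\|\ge\|u_{v'}\|$. Let $i\in I_v$ maximize $|u_{v,i}|$, and put $a=\pi_{ev}(i)$. The other members of this fiber lie outside $I_v^+$. Hence the left side of (3) has magnitude at least $\frac34\tau\|u_v\|\ge\frac34\tau\|u_{v'}\|$.

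On the right side, the labels outside $I_{v'}^+$ contribute at most $\frac14\tau\|u_{v'}\|$, and at most one label lies in $I_{v'}^+$. That label must exist and belong to $I_{v'}$. Thus some pair in $I_v\times I_{v'}$ satisfies $e$.

Label each peaked $v$ uniformly from $I_v$. The expected fraction of satisfied edges is at least $\frac14(\tau^2/4)^2=\delta_1$, a contradiction. ∎

## F Proof of Proposition 4.6

*Construction.* A *node* is a pair $a=(J,\sigma)$, where $J$ is a set of at most $h$ clauses and $\sigma$ is an assignment to their variables that satisfies all of them. Its *level* is $|a|=|J|$. The root $o$ has $J=\emptyset$. There are at most $d$ nodes, and we pad to dimension $d$.

For $|J|<h$ and a clause $C\notin J$, the *$C$-children* of $a$ are the nodes $(J\cup\{C\},\sigma')$ in which $\sigma'$ extends $\sigma$. There are at most eight. A real function $u$ on nodes is *consistent* if

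$$u(a)=\sum_{a'\text{ a }C\text{-child of }a}u(a')$$

for all such $a$ and $C$. Put $s_j=\lceil\binom Nj^{1/2}\rceil$. Let $P$ be the orthogonal projection onto the space of vectors $w$ for which $a\mapsto s_{|a|}w(a)$ is consistent.

Draw a uniformly random sequence of distinct clauses $C_1,\dots,C_h$. The nodes whose clause set is a prefix $\{C_1,\dots,C_j\}$ form a tree $\mathcal T$ rooted at $o$. Independently for each node, let $\xi_a$ be zero with probability $1-1/q$ and a uniform sign otherwise. Set

$$z=P\Big(e_o+16q\sum_{a\in\mathcal T}s_{|a|}\xi_ae_a\Big).$$

For any $w$, the function $u(a)=s_{|a|}(Pw)(a)$ is consistent, and

$$\langle w,z\rangle=u(o)+16q\sum_{a\in\mathcal T}\xi_au(a).\tag{4}$$

A node of level $j$ lies in $\mathcal T$ with probability $1/\binom Nj$, and $s_j^2\le4\binom Nj$. Before projection, the second moment matrix is therefore diagonal with entries at most $1+1024q$. Take $\lambda=1025q$. Since $d\ge8^h\ge2q$, we also have $\|z\|^2\le2+2048q^2d\le\lambda d^2$.

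*YES instances.* Let $u^\circ$ be the indicator of the nodes that agree with a fixed satisfying assignment. It is consistent, and selects exactly one node for each $J$. Put $w^\circ(a)=u^\circ(a)/s_{|a|}$. Then $\|w^\circ\|^2\le h+1$, so $\lambda\|w^\circ\|^2\le B$. Only $h+1$ selected nodes lie in $\mathcal T$. Hence (4) equals $1$ except with probability at most $(h+1)/q$.

*NO instances.* Fix a consistent $u$. Say that a clause $C$ *splits* a node $a$ with $u(a)\ne0$ if at least two $C$-children $a'$ have $|u(a')|\ge|u(a)|/16$.

**Lemma F.1.** Every node $a$ with $|a|\le h-2$ and $u(a)\ne0$ is split by at least $\beta N$ clauses.

*Proof.* Write $a=(J,\sigma)$ and rescale so that $u(a)=1$. For a variable $X$ in a clause $C\notin J$, let $\mu_X$ be the sum of $u$ over the $C$-children that set $X=1$.

This number does not depend on $C$. If $C'\notin J$ is another clause containing $X$, consistency shows that both sums equal the sum of $u$ over the nodes with clause set $J\cup\{C,C'\}$ that extend $\sigma$ and set $X=1$. Moreover, if $\sigma$ already assigns $X$, then $\mu_X=\sigma(X)$.

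Extend $\sigma$ to a full assignment by setting each remaining $X$ to $\mathbf 1[\mu_X>1/2]$. This assignment satisfies $J$. Suppose $C\notin J$ does not split $a$. Its children sum to $1$, so exactly one child $a'$ has magnitude at least $1/16$. The others have total magnitude below $7/16$.

For each variable $X$ of $C$, the number $\mu_X$ is then within $7/16$ of the value that $a'$ gives to $X$. So the full assignment agrees with $a'$ on $C$, and satisfies $C$. Every violated clause therefore splits $a$, and at least $\beta N$ clauses are violated. ∎

The sum in (4) is symmetric, so $u(o)\le0$ gives $\operatorname{err}(w)\ge1/2$. Otherwise rescale to $u(o)=1$.

We send a unit of mass down $\mathcal T$ as far as level $h-1$, keeping $0\le\omega(a)\le|u(a)|$. Start with $\omega(o)=1$. A node $a$ of positive mass divides it among its children in nonnegative proportions

$$\rho_{a'}\le|u(a')|/|u(a)|,\qquad\sum_{a'}\rho_{a'}=1.$$

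Such proportions exist because the upper bounds sum to at least $1$. If the next clause splits $a$, choose two of the proportions to be at least $1/16$. Then every proportion is at most $15/16$, and $\sum\rho_{a'}^2\le15/16$. Fix these choices as functions of the node and the next clause.

Let $\Phi_j$ be the sum of $\omega(a)^2$ over level $j$. Given $C_1,\dots,C_j$ with $j\le h-2$, Lemma F.1 shows that each node of positive mass at level $j$ is split by $C_{j+1}$ with probability at least $\beta$. Hence

$$\mathbb E\Phi_{h-1}\le(1-\beta/16)^{h-1}\le\frac1{64q}.$$

Call a node *heavy* if $\omega(a)>1/(16q)$, and *light* otherwise. The mass on heavy nodes of level $h-1$ is at most $16q\Phi_{h-1}$, whose mean is at most $1/4$. So, with probability at least $1/2$, at least half of the mass ends on light nodes.

The root is heavy, so all of that mass passes at some point from a heavy node to a light child. One heavy node passes at most $8/(16q)$ to its light children. On this event, $\mathcal T$ therefore contains at least $q$ heavy nodes. Each of them has $16q|u(a)|>1$.

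Given such a tree, some heavy node has $\xi_a\ne0$ with probability at least $1-1/e$. Condition on which $\xi_a$ are nonzero, and pick one such heavy node. Its term in (4) is below $-1$ with probability $1/2$. Independently, the other random terms have a nonpositive sum with probability at least $1/2$. Thus

$$\operatorname{err}(w)\ge\frac12\Big(1-\frac1e\Big)\frac14>\frac1{13}.\qquad∎$$

## G Proofs of Theorems 4.1 and 4.2

In each case, a constant number of repetitions of Proposition 4.4 decides the underlying instance with bounded error.

**Proof of Theorem 4.1.** Put $q=\lfloor\kappa/(800\epsilon)\rfloor$. For small $c$ we have $q\ge100$ and $q\ge\kappa/(1600\epsilon)$. Take the $(1/q,q)$-test of Proposition 4.5. Pad it so that $d$ exceeds the instance size and any required constant, including $1/\epsilon$.

If $c\le c_0/1600$, a learner of either kind meets the hypotheses of Proposition 4.4. The reduction runs in polynomial time, so $\mathsf{NP}\subseteq\mathsf{BPP}$. This is equivalent to $\mathsf{NP}=\mathsf{RP}$. ∎

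**Proof of Theorem 4.2.** Given a formula with $N$ clauses, we choose $d$ below and set $p=d^8$. This determines $Q\ge1/c$. Put $q=\lfloor c_1Q/\ln Q\rfloor$, where $c_1$ is a small constant depending only on $\beta$. In Proposition 4.6 we then have

$$h=O(\ln Q),\qquad B\le Q/800,\qquad\eta=O(\ln^2Q/Q).$$

For small $c$ we get $\eta\le1/100$, and the learner meets the sample or feature hypothesis of Proposition 4.4. Since $1/\epsilon\le Q$, it remains to ensure, for large $N$, that

$$h\le N,\qquad Q\le d,\qquad\sum_{j\le h}\binom Nj8^j\le(8eN/h)^h\le d.\tag{5}$$

The test can then be padded to dimension $d$.

For part 1, take $d=2^{\lceil\delta N\rceil}$. The reduction runs in time $p^{O(C+1)}$, which is $O(2^{\delta_0N})$ for a small enough $\delta=\delta(C)>0$. Since $Q\le d^{8\gamma}$, we have $h=O(\gamma\delta N)+O(1)$. As $x\ln(8e/x)\to0$ when $x\to0$, condition (5) holds for a small enough $\gamma>0$. This contradicts Gap-ETH.

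For part 2, take $\log_2d=\lceil(\log N)^{2/\nu}\rceil$. Then $h=O((\log d)^{1-\nu})$ and $h\log(8eN)=O((\log d)^{1-\nu/2})$, so (5) holds. The reduction solves $\beta$-Gap-3SAT in randomized quasi-polynomial time. ∎
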